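# Matrix Substitution and Yield Equivalence for Multiplicity Tree Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identity testing by matrix substitution and its use for comparing multiplicity tree automata on words, that is, for comparing weighted context-free grammars. We first show that a nonzero homogeneous noncommutative polynomial whose Hankel blocks have rank at most $w$ is nonzero on matrices of dimension $16^{w^2}$, whatever its degree and its number of monomials. More generally, this dimension attains the noncommutative rank of every product of $w\times w$ matrices of linear forms, however many factors it has. The monoid of such products therefore has a faithful finite-dimensional representation over a commutative ring.

Secondly, we prove a zero estimate for arbitrary weighted grammars. A segment of the shortest counterexamples that is visible to small matrices must be short, however long its context is. Together these results bound the length of the shortest counterexamples in terms of their Hankel rank, and show that multiplicity equivalence is decidable if and only if this rank has a computable bound. We do not settle decidability itself.

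## 1. Introduction

A weighted context-free grammar defines two functions. One gives a weight to each parse tree and is recognised by a multiplicity tree automaton (Berstel and Reutenauer, 1982). The other, the *yield series*, gives each word the total weight of its parse trees. In grammatical inference and in the analysis of recursive probabilistic programs, usually only the second can be observed.

Building on Seidl (1990), Marušić and Worrell (2015) showed that equivalence on trees is logspace equivalent to arithmetic circuit identity testing (**ACIT**). They proposed noncommutative circuits and weighted grammars as the next subjects for Hankel-matrix methods. On words, however, equivalence is not known to be decidable. This *multiplicity equivalence* problem contains equivalence of unambiguous grammars and is interreducible with language equivalence of probabilistic pushdown automata (Forejt et al., 2014; see also Balaji et al., 2023).

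The natural approach is to substitute $d\times d$ matrices for the letters. For each $d$ this gives a decidable test (Almeida et al., 2017; Makarov, 2022). The test can miss a difference, because matrix algebras satisfy polynomial identities (Amitsur and Levitzki, 1950). One therefore needs a bound on $d$ that does not involve the length $L$ of a shortest counterexample, since $L$ is the unknown.

The standard bounds do involve $L$. Bogdanov and Wee (2005) use dimension greater than $L/2$. The rank theorems of Derksen and Makam (2017) and Ivanyos et al. (2018) give dimensions that grow with the size of a formula or branching program, and this size is at least $L$. The same holds for the recent explicit hitting sets of OpenAI (2026), Bhardwaj et al. (2026) and Lu (2026). The closest earlier result to ours is that of Arvind et al. (2019), whose dimension is logarithmic in the number of monomials. Makarov (2022) applied it to grammars with few counterexamples. It gives no bound independent of $L$ once a counterexample can be varied in many places.

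Our first contribution, in Section 3, is that Hankel rank alone controls the dimension. Call the largest rank of a Hankel block of a homogeneous polynomial its *width*. We show that dimension $16^{w^2}$ detects every nonzero polynomial of width $w$. Width is at most the number of monomials, and polynomials of constant width can have exponentially many monomials. The theorem also holds for ranks. In that form it extends the rank theorems above, with a weaker bound, from one linear matrix to products of any length.

Our second contribution, in Section 4, concerns the sum $g$ of the shortest counterexamples to equivalence of two grammars, each taken with its weight. Fixing a prefix and a suffix of these words leaves a polynomial that we call a *window*. For an automaton with $n$ states, we show that every window that is nonzero on $m\times m$ matrices has degree $2^{O(nm^2)}$. A direct application of Bézout's inequality would give a bound depending on the prefix and suffix. We remove this dependence.

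It follows that $L$ is bounded by an explicit function of $n$ and the width of $g$, singly exponential in a linear function of $n$ for fixed width. Moreover, to decide multiplicity equivalence it would suffice to find one long window of small width in every sufficiently long $g$. We have not proved that such a window always exists. Section 5 shows the limits of the first theorem.

Several ingredients are classical. Linear algebra over a division ring was applied to automata equivalence by Harju and Karhumäki (1991). The first-order argument in Lemma 2 goes back to Flanders (1962), and removing first letters while cancelling invertible factors is modelled on the weak algorithm of Cohn (2006). Degree bounds for commutative algebraic series were used by Balaji et al. (2023). The new point in Section 3 is that all but a bounded number of letters can be removed without lowering the matrix dimension.

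## 2. Preliminaries

Let $\mathbb F$ be an algebraically closed field and $\Sigma$ a finite alphabet with at least two letters. In decision problems all weights are rational.

### 2.1 Series and Windows

We identify a function $f:\Sigma^*\to\mathbb F$ with the series $\sum_z f(z)z$ in noncommuting letters. If $f\neq0$, its *order* $\operatorname{ord}f$ is the least length of a word with nonzero coefficient. Its *initial form* is its homogeneous part of that degree.

Let $f$ have order $L$, and let $u,v$ be nonempty words with $\ell=L-|u|-|v|\ge0$. The polynomial
$$\sum_{|z|=\ell}f(uzv)\,z$$
is a *window* of $f$ of degree $\ell$.

### 2.2 Hankel Matrices and Width

Let $g$ be homogeneous of degree $L$. For $0\le t\le L$, its $t$th *Hankel block* is the matrix $(g(uv))_{u\in\Sigma^t,\,v\in\Sigma^{L-t}}$. The *width* of $g$ is the largest rank of these blocks. The Hankel blocks of a window are submatrices of those of the initial form, so a window has no greater width than the initial form.

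A *linear matrix* has the form $\sum_{a\in\Sigma}aA_a$, where the $A_a$ are matrices over $\mathbb F$. It has no constant term. By Nisan (1991), a homogeneous polynomial of degree $L\ge1$ has width at most $w$ if and only if it is a product of $L$ linear matrices, each with at most $w$ rows and columns.

### 2.3 Multiplicity Tree Automata and Their Yields

We consider trees whose leaves are labelled by letters and whose other nodes carry a binary symbol $\sigma$. A *multiplicity tree automaton* (MTA) $A$ of dimension $n$ consists of row vectors $\mu(a)\in\mathbb F^{1\times n}$ for $a\in\Sigma$, a matrix $\mu(\sigma)\in\mathbb F^{n^2\times n}$ and a column vector $\gamma\in\mathbb F^n$. We put $\mu(\sigma(T_1,T_2))=(\mu(T_1)\otimes\mu(T_2))\,\mu(\sigma)$.

Let $Y_k(z)$ be the sum of $\mu(T)_k$ over all trees $T$ whose leaves spell $z$. The series $Y_k$ have no constant term and satisfy
$$Y_k=\sum_{a}\mu(a)_k\,a+\sum_{i,j}\mu(\sigma)_{(i,j),k}\,Y_iY_j. \tag{1}$$
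The *yield series* of $A$ is $f_A=\sum_k\gamma_kY_k$. These are the series of weighted grammars in Chomsky normal form. They are effectively closed under subtraction, so multiplicity equivalence is the problem of deciding whether $f_A=0$.

### 2.4 Ranks under Matrix Substitution

Let $B$ be a matrix of noncommutative polynomials, and let $X=(X_a)_{a\in\Sigma}$ range over tuples of $d\times d$ matrices over $\mathbb F$. Define
$$r_d(B)=\frac1d\max_X\operatorname{rank}B(X).$$
The tuples attaining the maximum form a nonempty Zariski-open set, and we call them *generic for* $B$.

A theorem of Amitsur states that the algebra generated by $d\times d$ matrices of independent commuting indeterminates is a domain whose ring of central fractions is a division ring (see Rowen, 1980, Chapter 3). Gaussian elimination then shows that $r_d(B)$ is the rank of $B$ over this division ring. In particular, it is an integer.

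The *noncommutative rank* of $B$ is $r(B)=\max_d r_d(B)$. Taking direct sums gives $r_d(B)\le r_{kd}(B)$. Hence, for any finite family of matrices, $r$ agrees on that family with a single $r_d$. Thus $r$ also obeys the usual rules of linear algebra. For a constant matrix, all these ranks equal its ordinary rank.

## 3. Matrix Dimension is Bounded by Width

In this section we prove the following.

**Theorem 1.** *Let $B=A_1\cdots A_L$ be a product of linear matrices, each with at most $w$ rows and at most $w$ columns. Then $r_d(B)=r(B)$ for $d=16^{w^2}$.*

We suppose that the two ranks differ and shorten the product from both ends, preserving a difference until only a constant matrix remains. Section 3.1 gives a step that removes one letter at the cost of halving $d$. Section 3.2 describes the procedure, and Section 3.3 shows that it rarely needs this step. Section 3.4 gives consequences.

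Let $A_t=\sum_a aA_{t,a}$ have size $n_{t-1}\times n_t$, and put $V_t=\mathbb F^{1\times n_t}$. For a subspace $U\subseteq V_t$ and $t\le j\le L$, let $U[j]$ be the matrix with rows $uA_{t+1}\cdots A_j$, where $u$ runs through a basis of $U$. We write $r_d(U,j)$ and $r(U,j)$ for its ranks, which do not depend on the basis. For $t<L$, let
$$U^+=\sum_{a\in\Sigma}UA_{t+1,a}\subseteq V_{t+1}.$$

For $t<j$ we have the following two facts.

- **(M1)** $U[j]=U[j-1]\,A_j$.
- **(M2)** Each row of $U[j]$ is a left linear combination of rows of $U^+[j]$.

Consequently neither rank decreases when $j$ is lowered or $U$ is replaced by $U^+$.

A *$j$-basis* of a subspace $W\subseteq V_t$ is a subspace $U\subseteq W$ with $\dim U=r(U,j)=r(W,j)$. Every $U\subseteq W$ with $r(U,j)=\dim U$ extends to a $j$-basis. By (M1), a $(j-1)$-basis $U$ of $W$ also satisfies $r(U,j)=r(W,j)$.

### 3.1 Removing the First Letter

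Let $U\subseteq V_t$ and $t<j$. The left kernel of $U[j](X)$ is naturally a subspace of $U\otimes\mathbb F^{1\times d}$. Define $\operatorname{hull}_d(U,j)$ to be the smallest subspace $U_0\subseteq U$ such that this kernel lies in $U_0\otimes\mathbb F^{1\times d}$ for every $X$ generic for $U[j]$. Equivalently, write each such kernel vector as $\sum_{i=1}^d u_i\otimes e_i$. The hull is spanned by all the vectors $u_i$ that occur.

**Lemma 2.** *Let $U_0=\operatorname{hull}_d(U,j)$.*

1. *We have $\dim U_0-r_d(U_0,j)=\dim U-r_d(U,j)$.*
2. *If $U_0=U$ and $r_{2d}(U,j)=r_d(U,j)$, then $r_d(U^+,j)=r_d(U,j)$.*

**Proof.** At a tuple generic for both $U[j]$ and $U_0[j]$, the two left kernels coincide. This proves the first claim.

For the second, write $C=U[j]=\sum_a aC_a$. The rows of the matrices $C_a$ span the same space as those of $U^+[j]$. Let $X,X'$ be generic for $C$, let $E$ be any tuple of $d\times d$ matrices, and let $\lambda\in\mathbb F$. Evaluate $C$ at the matrices
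$$\begin{pmatrix}\lambda X_a&E_a\\0&X'_a\end{pmatrix}.$$
After permuting rows and columns, the result is
$$\begin{pmatrix}\lambda^{j-t}C(X)&D(\lambda)\\0&C(X')\end{pmatrix},$$
where $D$ is polynomial in $\lambda$ and
$$D(0)=\sum_a(I\otimes E_a)\,C_a(X').$$

The rank of this matrix is at most $2d\,r_{2d}(C)=2d\,r_d(C)$. For $\lambda\ne0$, the diagonal blocks already contribute this rank. Hence $\xi D(\lambda)\eta=0$ whenever $\xi C(X)=0$ and $C(X')\eta=0$. Since $D$ is polynomial, the equality also holds at $\lambda=0$.

Write $\xi=\sum_i u_i\otimes e_i$, with the $u_i$ expressed in the chosen basis of $U$. As the $E_a$ are arbitrary, we obtain $(u_i\otimes I)\,C_a(X')\eta=0$ for all $i$ and $a$. As $X$ and $\xi$ vary, the $u_i$ span $U$. Therefore $C_a(X')\eta=0$.

We have shown that the right kernel of $C(X')$ lies in that of $U^+[j](X')$ for every generic $X'$. Thus $r_d(U^+,j)\le r_d(U,j)$. The reverse inequality is (M2). ∎

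### 3.2 The Procedure

Suppose that Theorem 1 fails for $B$. The procedure in Table 1 maintains indices $t<j$, a dimension $d$ and a subspace $U\subseteq V_t$.

---

**Procedure SWEEP**

Set $t\leftarrow0$, $j\leftarrow L$ and $d\leftarrow16^{w^2}$, and let $U$ be an $L$-basis of $V_0$. Repeatedly perform the first applicable step.

1. If $t=j-1$, run SETTLE and halt.
2. If $r_d(U,j-1)<\dim U$, set $j\leftarrow j-1$ and then extend $U$ to a $j$-basis of $V_t$.
3. If $r(U^+,j-1)=\dim U$, replace $U$ by a $(j-1)$-basis of $U^+$ and set $t\leftarrow t+1$.
4. Otherwise run SETTLE, replace $U$ by a $(j-1)$-basis of $U^+$, and set $t\leftarrow t+1$.

**Subroutine SETTLE**

A *round* sets $d\leftarrow d/2$ and then $U\leftarrow\operatorname{hull}_d(U,j)$. Perform rounds until one of them changes neither $U$ nor the value of $r_d(U,j)$.

---

*Table 1: Shortening a product on which the two ranks differ.*

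Lemma 5 will show that $d$ is even whenever it is halved.

### 3.3 Correctness Proof

The invariant of the procedure is
$$t<j,\qquad r(U,j-1)=\dim U,\qquad r_d(U,j)<r(U,j). \tag{2}$$
It holds initially by (M1) and the assumption $r_d(B)<r(B)$. We first examine the subroutine.

**Lemma 3.** *SETTLE preserves (2). When it ends, $r_d(U^+,j)=r_d(U,j)$.*

**Proof.** Halving $d$ cannot increase $r_d(U,j)$. Passing to a subspace preserves independence of the rows of $U[j-1]$ and cannot increase $\dim U-r(U,j)$. By the first part of Lemma 2, passing to the hull leaves $\dim U-r_d(U,j)$ unchanged. Hence (2) is preserved.

In the last round, $U$ equals its hull and $r_{2d}(U,j)=r_d(U,j)$. The second part of Lemma 2 now applies. ∎

Next we examine the main loop.

**Lemma 4.** *Steps 2, 3 and 4 preserve (2). The replacement of $U$ by a $(j-1)$-basis of $U^+$ in Steps 3 and 4 does not decrease $\dim U$ and does not increase $r_d(U,j)$.*

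**Proof.** These steps are taken only when $t<j-1$, so $t<j$ holds afterwards.

*Step 2.* With the new value of $j$, the rows of $U[j]$ are independent for $r$ and dependent for $r_d$. Both properties survive extension to a $j$-basis. By (M1), the rows of $U[j-1]$ are then independent for $r$.

*Step 3.* Since Step 2 does not apply,
$$\dim U=r_d(U,j-1)\le r_d(U^+,j-1)\le r(U^+,j-1)=\dim U.$$
By (M2), the matrices $U[j-1]$ and $U^+[j-1]$ have the same row space over the division ring that defines $r_d$. Multiplying by $A_j$ gives $r_d(U^+,j)=r_d(U,j)$.

*Step 4.* After SETTLE, the same equality holds by Lemma 3.

In both of the last two cases, let $\widetilde U$ be a $(j-1)$-basis of $U^+$. Then
$$r_d(\widetilde U,j)\le r_d(U^+,j)=r_d(U,j)<r(U,j)\le r(U^+,j)=r(\widetilde U,j),$$
and $\dim\widetilde U=r(U^+,j-1)\ge r(U,j-1)=\dim U$. ∎

Finally we bound the cost, independently of $L$.

**Lemma 5.** *No initial part of a run calls for more than $4w^2$ halvings.*

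**Proof.** Call a maximal part of the run with constant $j$ a *phase*. Each phase begins with $U$ a $j$-basis of $V_t$. Call $r(V_t,j)$, at that moment, the *opening rank* of the phase. Opening ranks lie between $1$ and $w$. By (M1) and (M2), they never decrease.

Suppose that a phase uses Step 4. Until its first use, $\dim U$ equals the opening rank. At that use, since Step 3 does not apply,
$$r(V_{t+1},j-1)\ge r(U^+,j-1)>\dim U.$$
The opening rank is therefore less than $w$. Step 4 increases $t$, so every later phase has a strictly larger opening rank. Hence at most $w-1$ phases use Step 4.

Within a phase, consider the integer
$$\Phi=\dim U-2\,r_d(U,j),$$
which lies in $[-w,w]$. Halving $d$ does not decrease $\Phi$, and increases it if the rank changes. By Lemma 2, passing to a hull of codimension $c$ increases $\Phi$ by $c$. By Lemma 4, the replacements in Steps 3 and 4 do not decrease $\Phi$. Thus $\Phi$ never decreases during a phase, and every round of SETTLE other than the last increases it.

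Every use of Step 4 also increases $\Phi$. This is clear if SETTLE takes more than one round. Otherwise SETTLE leaves $U$ unchanged, and the new subspace has dimension $r(U^+,j-1)>\dim U$.

A phase therefore contains at most $2w$ uses of Step 4 and at most $2w$ rounds that are not last. Its uses of Step 4 account for at most $4w$ halvings. Step 1 adds at most $2w+1$. The total is at most $4w(w-1)+2w+1\le4w^2$. ∎

**Proof of Theorem 1.** The procedure starts with $d=2^{4w^2}$, so by Lemma 5 every halving can be performed. Each of Steps 2, 3 and 4 lowers $j-t$ by one. The procedure thus halts in Step 1, with $t=j-1$. By Lemma 3 and (2),
$$r_d(U^+,j)=r_d(U,j)<r(U,j)\le r(U^+,j).$$
But $U^+\subseteq V_j$, so $U^+[j]$ is a constant matrix and its two ranks are equal. This is a contradiction. ∎

### 3.4 Consequences

Applying Theorem 1 to Nisan's factorisation gives the result on identities.

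**Corollary 6.** *Every nonzero homogeneous polynomial of width at most $w$ is nonzero on some tuple of matrices of dimension $16^{w^2}$.*

Let $\mathcal M_w$ be the monoid generated by all $w\times w$ linear matrices.

**Corollary 7.** *The monoid $\mathcal M_w$ embeds in a monoid of matrices over a commutative polynomial ring. Every system of monoid equations in finitely many unknowns is equivalent over $\mathcal M_w$ to a finite subsystem.*

**Proof.** Substitute matrices of indeterminates of dimension $16^{4w^2}$ for the letters. Each entry of the difference of two products of equal length has width at most $2w$. By Corollary 6, distinct products of equal length have distinct images. If products of different lengths have equal images, then by homogeneity both images are zero, and so both products are zero. The second assertion follows from Hilbert's basis theorem. ∎

A *letter-to-letter multiplicity transducer* $T$ of dimension $n$ consists of a morphism $\tau$ sending each input letter to an $n\times n$ linear matrix, together with constant vectors $\alpha$ and $\gamma$. Its output on a word $u$ is the polynomial $\|T\|(u)=\alpha\,\tau(u)\,\gamma$. The difference of two such transducers is again one, so the next result also applies to their equivalence.

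**Corollary 8.** *Let $T$ have rational weights.*

1. *For all words $u,v,z$, the set $\{k:\|T\|(uv^kz)=0\}$ is ultimately periodic.*
2. *It is decidable whether $\|T\|$ vanishes on a given HDT0L language.*
3. *For fixed $n$, deciding whether $\|T\|$ vanishes on a word given by a straight-line program reduces to* **ACIT** *in polynomial time.*

**Proof.** Every output has width at most $n$. Let $\tilde\tau$ be obtained from $\tau$ by substituting matrices of indeterminates of dimension $16^{n^2}$. By Corollary 6, $\|T\|(u)=0$ if and only if a fixed finite set of rational linear forms vanishes at $\tilde\tau(u)$. This gives the third claim, since a circuit can compute $\tilde\tau(u)$ along the straight-line program. It gives the first by the Skolem–Mahler–Lech theorem: in characteristic zero, the zero set of a linear recurrence is ultimately periodic (Lech, 1953).

For the second claim we use the ideal-chain method, as in Honkala (2000). An HDT0L language consists of the words $h(\phi(u_0))$, where $h$ is a morphism and $\phi$ ranges over compositions of given endomorphisms $\phi_1,\dots,\phi_k$. Assign a matrix of indeterminates to each letter on which the $\phi_i$ act. Let $I_l$ be the ideal generated by our linear forms evaluated at $\phi(u_0)$, over all compositions $\phi$ of length at most $l$.

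Each $\phi_i$ induces a ring endomorphism $\phi_i^*$, and $I_{l+1}$ is generated by $I_0$ and the sets $\phi_i^*(I_l)$. The chain is therefore constant from the first $l$ with $I_l=I_{l+1}$. Such an $l$ exists and can be found using Gröbner bases. It remains only to test the finitely many words given by compositions of length at most $l$. ∎

## 4. Windows of Small Width are Short

We now turn to yield series of arbitrary automata.

**Theorem 9.** *Let $A$ be an MTA of dimension $n$ with $f_A\ne0$. If a window of $f_A$ of degree $\ell$ is nonzero on some tuple of $m\times m$ matrices, then*
$$\ell\le8n^3m^2\,2^{nm^2}.$$

We will represent the prefix and suffix by large $N\times N$ matrices and take a determinant. Both its degree and our lower bound on its order of vanishing are proportional to $N^2$, so the size of the context cancels.

### 4.1 Degree Bounds

Fix a tuple $X$ of $m\times m$ matrices. In this section $s$ and $t$ are commuting indeterminates. Let $y(t)\in\mathbb F[[t]]^M$, with $M=nm^2$, list the entries of $Y_1(tX),\dots,Y_n(tX)$.

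**Lemma 10.** *If $p$ is a polynomial of degree at most $\delta$ and $p(y(t))\neq0$, then $p(y(t))$ has order at most $2^M\delta$ in $t$.*

**Proof.** By (1), $y(t)$ solves a system $y=tc+Q(y)$, where $c$ is constant and $Q$ consists of $M$ quadratic forms. At the origin, the variety of solutions $(t,y)$ is a smooth curve with local parameter $t$. By Bézout's inequality (Heintz, 1983), its irreducible component through the origin has degree at most $2^M$.

The polynomial $p$ does not vanish on this component. The order of $p(y(t))$ is the intersection multiplicity of the component with $p=0$ at the origin. By Bézout's theorem, this is at most $2^M\delta$. ∎

Let $R_\delta\subseteq\mathbb F[[s,t]]$ consist of the values $p(s,y(t))$ of polynomials of degree at most $\delta$ in $y$ and of any degree in $s$. Call a matrix over $\mathbb F[[s,t]]$ *$\delta$-bounded* if some unit $\Delta$ of $\mathbb F[[s,t]]$ lies in $R_\delta$ and multiplies every minor of the matrix into $R_\delta$.

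**Lemma 11.**

1. *Matrices over $\mathbb F[s]$ are $0$-bounded. Submatrices of $\delta$-bounded matrices are $\delta$-bounded.*
2. *The product, direct sum and sum of a $\delta$-bounded and a $\delta'$-bounded matrix are $(\delta+\delta')$-bounded.*
3. *If $J$ is a $k\times k$ matrix with entries in $R_1$ and unit determinant, then $J^{-1}$ is $k$-bounded.*

**Proof.** The first claim is immediate. For products, use the Cauchy–Binet formula. Each nonzero minor of a direct sum is a product of minors of the summands. A sum is a direct sum multiplied on each side by a constant matrix. For the last claim take $\Delta=\det J$. By Jacobi's identity, $\Delta$ times a minor of $J^{-1}$ is, up to sign, a minor of $J$. ∎

### 4.2 Proof of Theorem 9

Write $f=f_A$ and $L=\operatorname{ord}f$. Let the prefix of the given window end in the letter $a$, and let its suffix begin with $b$. Choose $X$ and indices $p,q$ such that the $(p,q)$ entry of the window at $X$ is nonzero. For words $u,v$, put
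$$g_{u,v}(t)=\sum_z f(u\,a\,z\,b\,v)\,z(tX)_{p,q}.$$

Let $\kappa$ be the least value of $|u|+|v|$ for which $g_{u,v}\ne0$. The given window shows that $\kappa\le L-\ell-2$. Since $f$ vanishes on words shorter than $L$,
$$t^\ell\text{ divides }g_{u,v}\quad\text{whenever }|u|+|v|=\kappa. \tag{3}$$
Among the pairs with $|u|+|v|=\kappa$ and $g_{u,v}\neq0$, let $\kappa_1$ be the least value of $|u|$. Put $\kappa_2=\kappa-\kappa_1$ and $N=2\kappa+2$.

Let $P$ and $P'$ be tuples of $N\times N$ matrices supported on the superdiagonal, with entries to be chosen. Define
$$\Psi=\sum_{u,v}g_{u,v}(t)\;u(sP)\otimes v(sP')^{\top}.$$
This is a finite sum, and $\Psi=s^\kappa\Psi_\kappa+O(s^{\kappa+1})$ for a matrix $\Psi_\kappa$ over $\mathbb F[[t]]$.

*A nonzero minor.* Select the rows $(i,j)$ of $\Psi$ with $i\le N-\kappa_1$ and $j>\kappa_2$. Match row $(i,j)$ with column $(i+\kappa_1,j-\kappa_2)$. Write $\Psi^\circ$ and $\Psi_\kappa^\circ$ for the resulting square submatrices. They have size
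$$K=(N-\kappa_1)(N-\kappa_2)\ge N^2/4.$$

In row $(i,j)$ and the column matched with $(i',j')$, only words with $|u|=\kappa_1+i'-i$ and $|v|=\kappa_2+j-j'$ contribute. This entry of $\Psi_\kappa^\circ$ is therefore zero unless $i'-i=j'-j\ge0$. So $\Psi_\kappa^\circ$ is triangular, with diagonal entries
$$\sum_{|u|=\kappa_1,\ |v|=\kappa_2}g_{u,v}(t)\;u(P)_{i,i+\kappa_1}\;v(P')_{j-\kappa_2,j}.$$

Distinct pairs $(u,v)$ give distinct monomials in the entries of $P$ and $P'$. We can thus choose these entries in $\mathbb F$ so that every diagonal entry is nonzero. By (3), $\det\Psi_\kappa^\circ$ is then a nonzero series of order at least $K\ell$.

*The degree of this minor.* For $1\le k\le n$ and $1\le e\le m$, define the $N\times N$ matrices
$$\alpha_{k,e}=\sum_{u,z}Y_k(uaz)\,z(tX)_{p,e}\,u(sP),\qquad
\beta_{k,e}=\sum_{z,v}Y_k(zbv)\,z(tX)_{e,q}\,v(sP')^\top.$$
In (1), distinguish which factor of $Y_iY_j$ contains the marked letter. This gives
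$$\alpha_{k,e}=\mu(a)_k[e=p]\,I+\sum_{i,j}\mu(\sigma)_{(i,j),k}\Big(Y_i(sP)\,\alpha_{j,e}+\sum_{e'}Y_j(tX)_{e',e}\,\alpha_{i,e'}\Big),$$
$$\beta_{k,e}=\mu(b)_k[e=q]\,I+\sum_{i,j}\mu(\sigma)_{(i,j),k}\Big(Y_j(sP')^\top\beta_{i,e}+\sum_{e'}Y_i(tX)_{e,e'}\,\beta_{j,e'}\Big).$$

Stacking the unknown blocks turns each family into a linear system with constant right-hand side. Its coefficient matrix has size $nmN$, has entries in $R_1$, and equals the identity at $s=t=0$. By Lemma 11, every $\alpha_{k,e}$ and $\beta_{k,e}$ is $nmN$-bounded. Hence $\alpha_{k,e}\otimes I_N$ and $I_N\otimes\beta_{k,e}$ are $nmN^2$-bounded.

Now split each tree with yield $uazbv$ at the lowest common ancestor of the two marked leaves. We obtain
$$f(uazbv)=\sum_{i,j}\ \sum c_{i,j}(u_1,v_2)\,Y_i(u_2az_1)\,Y_j(z_2bv_1).$$
The inner sum ranges over factorisations $u=u_1u_2$, $z=z_1z_2$ and $v=v_1v_2$. The scalar $c_{i,j}(u_1,v_2)$ is the total weight of the ancestor's transition and of the contexts above it. Consequently
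$$\Psi=\sum_{i,j,e}C_{i,j}\,(\alpha_{i,e}\otimes I_N)(I_N\otimes\beta_{j,e}),$$
where $C_{i,j}=\sum_{u,v}c_{i,j}(u,v)\,u(sP)\otimes v(sP')^\top$ has entries in $\mathbb F[s]$. There are $n^2m$ summands, so $\Psi$ is $\delta$-bounded for $\delta=2n^3m^2N^2$.

*Comparison.* Choose a unit $\Delta$ with $\Delta\det\Psi^\circ\in R_\delta$. The coefficient of $s^{\kappa K}$ in this series is
$$\Delta(0,t)\,\det\Psi_\kappa^\circ.$$
It is nonzero and has order at least $K\ell$. It is also a polynomial of degree at most $\delta$ in $y(t)$. Lemma 10 gives
$$N^2\ell/4\le K\ell\le2^{nm^2}\cdot2n^3m^2N^2,$$
and the theorem follows. ∎

### 4.3 Shortest Counterexamples

Put $\Lambda(n,w)=8n^3m^22^{nm^2}$, where $m=16^{w^2}$. Corollary 6 and Theorem 9 give a statement that no longer mentions matrix substitution.

**Theorem 12.** *Let $A$ be an MTA of dimension $n$ with $f_A\ne0$. Every nonzero window of $f_A$ of width at most $w$ has degree at most $\Lambda(n,w)$. In particular, if the initial form of $f_A$ has width at most $w$, then $\operatorname{ord}f_A\le\Lambda(n,w)+2$.*

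**Proof.** By Corollary 6, the window is nonzero on $m\times m$ matrices, so Theorem 9 applies. For the second assertion we may assume that the order is at least $2$. Take the window obtained by fixing the first and last letters of a shortest word with nonzero coefficient. ∎

For fixed $w$ the bound is $2^{O(n)}$. This is optimal up to the constant in the exponent, since $n$ states suffice to generate the single word $a^{2^{n-1}}$.

**Corollary 13.** *The following are equivalent.*

1. *Multiplicity equivalence of context-free grammars with rational weights is decidable.*
2. *There is a computable function $\omega$ such that, whenever $f_A\neq0$, its initial form has width at most $\omega(A)$.*
3. *There are computable functions $\omega$ and $\lambda$ such that, whenever $f_A\ne0$ and $\operatorname{ord}f_A>\lambda(A,\ell)$, some nonzero window of $f_A$ has degree at least $\ell$ and width at most $\omega(A)$.*

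**Proof.** Given (1), we can test whether $f_A=0$ and otherwise compute its initial form and the width of that form. This gives (2). Given (2), condition (3) holds with $\lambda(A,\ell)=\ell+2$.

Given (3), let $n$ be the dimension of $A$ and put $\ell=\Lambda(n,\omega(A))+1$. By Theorem 12, a nonzero $f_A$ has order at most $\lambda(A,\ell)$. It suffices to compute all coefficients up to that length. ∎

## 5. Lower Bounds on Matrix Dimension

Three known constructions mark the limits of Theorem 1.

First, the dimension must grow with the width. The standard polynomial in $2d$ letters has width $\binom{2d}{d}\le4^d$ and vanishes on $d\times d$ matrices (Amitsur and Levitzki, 1950). Dimension $\Omega(\log w)$ is therefore necessary in Corollary 6.

Secondly, constant terms cannot be allowed in the factors. The construction of Ben-Or and Cleve (1992) writes every noncommutative polynomial as an entry of a product of $3\times3$ matrices with affine entries. These polynomials include identities of arbitrarily large matrix algebras.

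Thirdly, a dimension that works for all MTAs must grow at least polynomially with the number of states. To see this, we count the states needed for the classical identity obtained by eliminating an algebraic equation with iterated commutators (Jacobson, 1945).

**Proposition 14.** *For every $d$ there is an MTA of dimension $O(d^2)$ over two letters whose yield series is a nonzero polynomial vanishing on all $d\times d$ matrices.*

**Proof.** Put $q_{0,i}=x^iy$ for $0\le i\le d$, and
$$q_{j+1,i}=q_{j,0}\,q_{j,i+1}-q_{j,i+1}\,q_{j,0}\qquad(0\le i<d-j).$$
These equations have the form (1), with one state for $x$ and one for each $q_{j,i}$. Let the output be $q_{d,0}$.

Substitute $d\times d$ matrices. By the Cayley–Hamilton theorem, the values of the $q_{0,i}$ are linearly dependent. Suppose the values of the $q_{j,i}$ are dependent. If $q_{j,0}$ has value zero, then so does every $q_{j+1,i}$. Otherwise a dependence involves some $i\ge1$, and its commutator with $q_{j,0}$ is a dependence among the $q_{j+1,i}$. By induction, the single value $q_{d,0}$ is zero.

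In the free algebra, each $q_{j,i}$ is homogeneous of degree $2^j$ in the free generators $x^ky$. Two nonzero homogeneous polynomials of the same degree commute only if they are proportional. Linear independence of the $q_{j,i}$ therefore passes from $j$ to $j+1$, and $q_{d,0}\ne0$. ∎

## 6. Future Work

The main question is whether the third condition of Corollary 13 holds. It is local: one may choose any prefix and suffix, and only the window between them needs small width. Nested dependencies give yield series large Hankel rank in general, so a proof would have to use the minimality of the counterexamples.

There is also a wide gap between the upper bound $16^{w^2}$ and the lower bound $\Omega(\log w)$. A polynomial upper bound would give randomised polynomial-time identity testing for homogeneous noncommutative circuits of polynomial width and exponential degree. Our exponential loss comes from the halving in Lemma 2, and we do not know whether an additive loss is possible there.
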